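\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,bm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\title[Two theorems on deformed exponential families]
{Short Proofs of Two Theorems on Deformed Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matsuzoe and Takatsu proved that the $(h,\tau)$-divergence induces a Hessian
structure on an $(h,\tau)$-exponential family over a compact space if the
integral of $\tau(p)$ is constant on the family. They also proved a strong law
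of large numbers for a dependent repetition of the $q$-Gaussian location family
on $\R^d$, where $1<q<1+2/d$. We give short, self-contained proofs of both
theorems. The first is deduced from the nonnegativity of the divergence. The
second is deduced from rotational symmetry, which shows that the sample mean
converges to the location parameter for every repetition of this family.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Let $\mu$ be a Radon measure with full support on a topological space $\X$.
Given an open interval $I\subset(0,\infty)$, let $\mathcal{P}_I(\mu)$ be the set
of probability densities with respect to $\mu$ that take values in $I$. It is
classical that the Kullback--Leibler divergence equips an exponential family
with a Hessian structure, and that independent samples from a member of the
family identify that member through the law of large numbers. The two main
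theorems of Matsuzoe and Takatsu~\cite{MT} are deformed versions of these facts.
The purpose of this paper is to prove both more simply.

Let $\mathcal{G}$ consist of the triples $(h,\tau,I)$ in which
$\tau\in C^\infty(I)$ and $h\in C^\infty(\tau(I))$ satisfy $\tau'>0$ and
$h''>0$. For such a triple, put
\[
\ell\coloneqq h'\circ\tau,\qquad s^\star\coloneqq h\circ\tau-\tau\ell .
\]
Then $\ell'>0$, and we write $\exp_{h,\tau}$ for the inverse of $\ell$. The
\emph{$(h,\tau)$-divergence}, due to Zhang~\cite{Zhang} and Naudts and
Zhang~\cite{NZ}, is
\begin{align*}
D_{h,\tau}(p,p')&\coloneqq\int_\X d_{h,\tau}(p,p')\,d\mu,\\
d_{h,\tau}(t,u)&\coloneqq h(\tau(t))-h(\tau(u))-(\tau(t)-\tau(u))\ell(u).
\end{align*}
Since $h$ is convex, $d_{h,\tau}\geq0$. Suppose that $D_{h,\tau}$ is smooth on
$\M\times\M$ for a manifold $\M\subset\mathcal{P}_I(\mu)$. For a vector field
$V$ on $\M$, let $\widetilde V$ and $\widehat V$ denote its action on the first
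and on the second variable. Eguchi's formulas~\cite{Eguchi}
\begin{equation}\label{met}
\begin{split}
g^{h,\tau}_p(V,W)&\coloneqq-(\widetilde V\widehat WD_{h,\tau})(p,p),\\
g^{h,\tau}_p(\nabla^{h,\tau}_ZV,W)&\coloneqq
-(\widehat Z\widehat V\widetilde WD_{h,\tau})(p,p)
\end{split}
\end{equation}
define a tensor $g^{h,\tau}$ and, if this tensor is positive definite, a
connection $\nabla^{h,\tau}$.

\begin{definition}
A \emph{representation} of an $n$-dimensional manifold
$\M\subset\mathcal{P}_I(\mu)$ is a tuple $(U,\theta,T,c,\psi)$, where
$(U,\theta)$ is a nonempty chart, $T\colon\X\to\R^n$ and $c\colon\X\to\R$ are
continuous, $\psi\in C^\infty(U)$, and
\begin{equation}\label{rep}
\ell(p(x))=\langle\theta(p),T(x)\rangle-c(x)-\psi(p)
\quad\text{for }p\in U,\ x\in\X .
\end{equation}
It is \emph{global} if $U=\M$. An \emph{$(h,\tau)$-exponential family} is a
statistical model (Definition~\ref{model}) covered by the domains of its
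representations.
\end{definition}

Every such family has a global representation (Lemma~\ref{global}). We write
$\II_\phi(p)\coloneqq\int_\X\phi(p)\,d\mu$ when $\phi(p)\in L^1(\mu)$. The first
theorem reads as follows.

\begin{theorem}[{\cite[Theorem~1.3]{MT}}]\label{thmA}
Let $(h,\tau,I)\in\mathcal{G}$, and let $\M\subset\mathcal{P}_I(\mu)$ be an
$(h,\tau)$-exponential family. Suppose that $\X$ is compact and that $\II_\tau$
is constant on $\M$. Then $(g^{h,\tau},\nabla^{h,\tau})$ is a Hessian structure,
and for any global representation $(\M,\theta,T,c,\psi)$ the function
\[
\Psi\coloneqq-\II_{s^\star}+\psi\,\II_\tau
\]
is a global potential.
\end{theorem}

The second theorem concerns the following substitute for independence.

\begin{definition}[{\cite[Definition~1.4]{MT}}]\label{repeat}
A \emph{repetition} of an $(h,\tau)$-exponential family $\M$ is a sequence of
injections $\iota_k\colon\M\to\mathcal{P}_I(\mu^{\otimes k})$, $k\in\N$, with
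three properties.
\begin{enumerate}
\item[(R1)] Each $\iota_k(\M)$ is a statistical model.
\item[(R2)] For each $k$ there are a positive increasing
$\alpha_k\in C^\infty(I)$ and a positive $b_k\in C^\infty(\M)$ such that every
global representation admits $\psi_k\in C^\infty(\M)$ with
\[
\iota_k(p)(\bm x)=\alpha_k\Bigl(\exp_{h,\tau}\Bigl(b_k(p)\sum_{m=1}^k
\bigl(\langle\theta(p),T(x_m)\rangle-c(x_m)\bigr)-\psi_k(p)\Bigr)\Bigr)
\]
for all $p\in\M$ and $\bm x=(x_1,\dots,x_k)\in\X^k$.
\item[(R3)] Integrating $\iota_{k+k'}(p)$ over its last $k'$ variables gives
$\iota_k(p)$.
\end{enumerate}
A family that has a repetition is \emph{identically repeatable}. Once a
repetition is fixed, a sequence $(X_m)_{m\in\N}$ is called
\emph{$(h,\tau)$-dependent and identically distributed according to $p$} if
$(X_1,\dots,X_k)$ has density $\iota_k(p)$ for every $k$.
\end{definition}

For $q>1$ and $r>0$, put $\ln_q r\coloneqq(r^{1-q}-1)/(1-q)$ and
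$h_q(r)\coloneqq\int_1^r\ln_q t\,dt$. The triple
$(h_q,\mathrm{id},(0,\infty))$ belongs to $\mathcal{G}$ and has $\ell=\ln_q$.

\begin{theorem}[{cf.\ \cite[Theorem~1.5]{MT}}]\label{thmB}
Let $d\in\N$ and $q>1$ satisfy $d(q-1)<2$. Let
$\M\coloneqq\{p^v\mid v\in\R^d\}$, where
\[
p^v(x)\coloneqq\bigl[(q-1)|x-v|^2+C\bigr]^{\frac1{1-q}}
\quad\text{for }x\in\R^d
\]
and $C>0$ is the constant for which $p^v$ has Lebesgue integral one.
\begin{enumerate}
\item\label{B1}
$\M$ is an identically repeatable $(h_q,\mathrm{id})$-exponential family.
\item\label{B2}
Fix any repetition $(\iota_k)_{k\in\N}$ and any global representation
$(\M,\theta,T,c,\psi)$. If $(X_m)_{m\in\N}$ is $(h_q,\mathrm{id})$-dependent and
identically distributed according to $p^v$, then
\[
\frac1k\sum_{m=1}^kT(X_m)\xrightarrow{k\to\infty}T(v)
\quad\text{almost surely}.
\]
The limit equals $\int_{\R^d}T(x)\iota_1(p^v)(x)\,dx$ whenever this integral
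converges absolutely, as it does for the repetition constructed in~\cite{MT}.
\end{enumerate}
\end{theorem}

The proof in~\cite{MT} treats one particular repetition, so Theorem~\ref{thmB}
contains the result proved there. For other repetitions the integral can fail
to exist (Remark~\ref{last}\eqref{nomean}).

Let us compare the proofs and record the origin of the ideas. In~\cite{MT}, a
global representation is obtained by gluing charts, with the help of the theory
of minimal representations and invariance of domain. The metric, the connection
and the Hessian of $\Psi$ are then computed separately under the integral sign;
a related statement about the metric is in~\cite{NZ}. Only at the end is
$D_{h,\tau}$ identified with the Bregman divergence of $\Psi$. We obtain the
global chart in one step by viewing $\ell(p)$ modulo constants, and we prove the
Bregman formula first. It follows from $D_{h,\tau}\geq0$, and the metric and the
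connection can be read off from it. That a Bregman divergence yields a Hessian
structure is standard \cite[Chapter~1]{Amari}. For ordinary exponential
families, it is also known that nonnegativity of the divergence exhibits a
supporting hyperplane of the potential; see Dymetman~\cite{Dym} for a recent
account.

The proof of the second theorem in~\cite{MT} checks (R3) by beta integrals. It
then expands the fourth moment of the partial sums, for a repetition whose
fourth moments are finite. We make (R3) evident by using the known expression of
a $q$-Gaussian as a mixture of Gaussians; see Hahn, Jiang and Umarov~\cite{HJU}.
For the convergence, we observe that (R2) forces rotational symmetry, and no
moment is needed. Instead we use the classical fact that a scale-invariant
statistic has the same law under all radial densities \cite[Chapter~2]{FKN}.
Mukherjee~\cite{Muk} combined this fact with the Gaussian strong law to prove
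the Herschel--Maxwell theorem. Beyond basic calculus and measure theory, the
only result on which our proofs rely is the strong law for independent standard
Gaussian vectors.

Section~\ref{pre} collects the remaining definitions, and Section~\ref{DEF}
constructs the global representation. Theorems~\ref{thmA} and~\ref{thmB} are
proved in Sections~\ref{pfA} and~\ref{pfB}.

\section{Preliminaries}\label{pre}
We keep the conventions of~\cite{MT}.

\subsection{Notation}
Manifolds are smooth, connected and have no boundary. In a chart $\theta$ we
write $\partial_i\coloneqq\partial/\partial\theta^i$ and
$V^i\coloneqq V\theta^i$. Evaluation at $x\in\X$ is denoted by
$e_x(p)\coloneqq p(x)$. A function on a Euclidean space is \emph{radial} if it
depends only on the norm of its argument.

\subsection{Statistical model}
The conditions below matter only in Theorem~\ref{thmB}\eqref{B1}, where they
have to be verified.

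\begin{definition}[{\cite[Definition~2.3]{MT}}]\label{model}
A manifold $\M$ of positive probability densities is a \emph{statistical model}
if the following hold for some $\mu$-null set $\mathcal{N}$.
\begin{enumerate}
\item[(C1)] The functions $e_x$, $x\notin\mathcal{N}$, generate the topology of
$\M$.
\item[(C2)] These functions are smooth.
\item[(C3)] Their derivatives of every order at a fixed point are Borel in $x$.
\item[(C4)] No nonzero tangent vector annihilates all of them.
\item[(C5)] For vector fields $V,W$ and $p\in\M$, both $V_p(e_x)$ and
$V_p(We_x)$ are $\mu$-integrable in $x$ and have integral zero.
\end{enumerate}
\end{definition}

\subsection{Hessian structure}
A Riemannian metric $g$ and a connection $\nabla$ form a \emph{Hessian
structure} if $\nabla$ has zero torsion and curvature and, locally,
$g=\nabla d\Psi$ for a function $\Psi$, called a \emph{potential}. In
particular, $(g,\nabla)$ is a Hessian structure with global potential $\Psi$ if,
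in a global chart,
\begin{equation}\label{hess}
g(\partial_i,\partial_j)=\partial_i\partial_j\Psi,\qquad
\nabla_ZV=\sum_jZ(V^j)\,\partial_j .
\end{equation}
Its \emph{canonical divergence} is then the Bregman divergence
\[
B_\Psi(p,p')\coloneqq\Psi(p')-\Psi(p)
-\sum_j\partial_j\Psi(p)\bigl(\theta^j(p')-\theta^j(p)\bigr).
\]

\section{Deformed exponential family}\label{DEF}
Modulo constants, the functions $\ell(p)$ fill an open subset of an affine
space. This is the content of the next lemma.

\begin{lemma}[{cf.\ \cite[Propositions~4.3, 4.5]{MT}}]\label{global}
Every representation $(U,\theta,T,c,\psi)$ of an $(h,\tau)$-exponential family
$\M$ extends to a global one. The functions $1,T_1,\dots,T_n$ are linearly
independent, and their span is the same for all representations.
\end{lemma}

\begin{proof}
Let $[f]$ be the class of $f$ in $C(\X)/\R$, and put $L(p)\coloneqq[\ell(p)]$.
The map $L$ is injective on $\M$. Indeed, if $\ell(p)-\ell(p')$ is constant,
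then $p\geq p'$ or $p\leq p'$ everywhere, and both have integral one.

On $U$ we have $L=A\circ\theta$ with the affine map
$A(\xi)\coloneqq[\langle\xi,T\rangle-c]$. Thus $A$ is injective on the open set
$\theta(U)$, hence on $\R^n$, which is the asserted independence. Its image $H$
is the affine hull of $L(U')$ for every nonempty open $U'\subset U$.
Overlapping representations therefore have the same $H$, and by connectedness
all representations do. In particular they have the same span of
$[T_1],\dots,[T_n]$.

Now $A^{-1}\circ L\colon\M\to\R^n$ is an injective extension of $\theta$. On the
domain of any other representation it differs from the chart of that
representation by an invertible affine map. So it is a global chart, which we
again call $\theta$. The equality $L=A\circ\theta$ says that
$\langle\theta(p),T\rangle-c-\ell(p)$ is a constant $\psi(p)$, and evaluation at
one point of $\X$ shows that $\psi$ is smooth.
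\end{proof}

\section{Proof of Theorem~\ref{thmA}}\label{pfA}
Compactness serves only to make $\II_{s^\star}$ finite and smooth, so we prove
the following statement for arbitrary $\X$.

\begin{theorem}\label{general}
Let $\M$ be an $(h,\tau)$-exponential family with a global representation
$(\M,\theta,T,c,\psi)$. Suppose that $\tau(p),s^\star(p)\in L^1(\mu)$ for all
$p\in\M$, that $\II_\tau$ is constant, and that $\II_{s^\star}$ is smooth. Then
$D_{h,\tau}$ is smooth on $\M\times\M$, and \eqref{met} defines a Hessian
structure with global potential $\Psi=-\II_{s^\star}+\psi\,\II_\tau$ and
canonical divergence $D_{h,\tau}$.
\end{theorem}

\begin{proof}
By the definition of $s^\star$,
\[
d_{h,\tau}(t,u)=s^\star(t)-s^\star(u)+\tau(t)\bigl(\ell(t)-\ell(u)\bigr).
\]
Substituting \eqref{rep}, we get
\[
0\leq d_{h,\tau}(p,p')
=s^\star(p)-s^\star(p')+\bigl(\psi(p')-\psi(p)\bigr)\tau(p)
-\langle\theta(p')-\theta(p),T\rangle\tau(p).
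\]
Since $\theta(p')-\theta(p)$ can point in any direction, this bounds each of
$\pm T_i\tau(p)$ from above by an integrable function. Hence
$\eta(p)\coloneqq\int_\X T\tau(p)\,d\mu$ exists. As $\II_\tau$ is constant,
integration gives
\[
D_{h,\tau}(p,p')=\Psi(p')-\Psi(p)-\langle\theta(p')-\theta(p),\eta(p)\rangle .
\]
For fixed $p$, this smooth function of $p'$ is nonnegative and vanishes at
$p'=p$. Its differential is zero there, that is, $\eta_j(p)=\partial_j\Psi(p)$.
Therefore $D_{h,\tau}=B_\Psi$, and
\begin{equation}\label{mixed}
-(\widehat V\widetilde WD_{h,\tau})(p,p')
=\sum_{i,j}\partial_i\partial_j\Psi(p)\,W^i(p)\,V^j(p').
\end{equation}
Setting $p'=p$ in \eqref{mixed} gives the first identity of \eqref{hess}.
Applying $\widehat Z$ before doing so gives the second, provided that
$g^{h,\tau}$ is positive definite.

To check this, let $V=\sum_iw^i\partial_i$ with $w\in\R^n\setminus\{0\}$, and
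define $p_\varepsilon$ by $\theta(p_\varepsilon)=\theta(p)+\varepsilon w$.
Taylor's formula and Fatou's lemma give
\[
g^{h,\tau}_p(V,V)
=\lim_{\varepsilon\to0}\frac{2D_{h,\tau}(p,p_\varepsilon)}{\varepsilon^2}
\geq\int_\X h''(\tau(p(x)))\bigl(\tau'(p(x))\,V_p(e_x)\bigr)^2d\mu(x).
\]
By \eqref{rep}, $V_p(e_x)=(\langle w,T(x)\rangle-V_p\psi)/\ell'(p(x))$. This is
continuous in $x$, and it is not identically zero by Lemma~\ref{global}. Since
$\mu$ has full support, the integral is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmA}]
By \eqref{rep}, the function $(p,x)\mapsto s^\star(p(x))$ and all its
$\theta$-derivatives are continuous on $\M\times\X$. Since $\X$ is compact, they
are bounded in $x$ locally uniformly in $p$, and $\mu$ is finite. Thus
$\II_{s^\star}$ is finite and smooth, and Theorem~\ref{general} applies.
\end{proof}

\begin{remark}
Theorem~\ref{general} also yields the noncompact version
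\cite[Theorem~5.5(2)]{MT}. There the metric and the connection are defined by
placing the derivatives of \eqref{met} inside the integral. The hypotheses
include ours, and they further allow $\II_\tau$ to be differentiated once, and
$\II_{s^\star}$ twice, under the integral sign. In that situation the two
definitions agree. Indeed, the only term of $d_{h,\tau}(p,p')$ involving both
variables is $-\tau(p)\ell(p')$. Since $(s^\star)'=-\tau\ell'$ and
$\partial_i\partial_j\ell(p)=-\partial_i\partial_j\psi$, the metric and the
Christoffel symbols of~\cite{MT} are
\begin{align*}
\int_\X\partial_i\tau(p)\,\partial_j\ell(p)\,d\mu
&=\int_\X\bigl(-\partial_i\partial_js^\star(p)
+\tau(p)\,\partial_i\partial_j\psi\bigr)d\mu=\partial_i\partial_j\Psi,\\
\int_\X\partial_k\tau(p)\,\partial_i\partial_j\ell(p)\,d\mu
&=-\partial_i\partial_j\psi\cdot\partial_k\II_\tau=0.
\end{align*}
\end{remark}

\section{Proof of Theorem~\ref{thmB}}\label{pfB}
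Throughout this section, $(G_m)_{m\in\N}$ are independent standard Gaussian
vectors in $\R^d$. The convergence in Theorem~\ref{thmB} comes from the
following lemma.

\begin{lemma}\label{radial}
Let $(Y_m)_{m\in\N}$ be random vectors in $\R^d$ such that $(Y_1,\dots,Y_k)$ has
a radial density on $\R^{dk}$ for every $k$. Then $k^{-1}\sum_{m=1}^kY_m\to0$
almost surely.
\end{lemma}

\begin{proof}
The vector $(Y_1,\dots,Y_k)/|Y_1|$ is defined almost surely and depends only on
the direction of $(Y_1,\dots,Y_k)$. By polar coordinates, this direction is
uniform on the unit sphere, and so is that of $(G_1,\dots,G_k)$. Hence the
sequences $(Y_m/|Y_1|)_{m\in\N}$ and $(G_m/|G_1|)_{m\in\N}$ have the same
finite-dimensional distributions, and thus the same law. The averages of the
second sequence tend to zero almost surely by the classical strong law. So do
those of the first, and we multiply by $|Y_1|$.
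\end{proof}

To construct repetitions, fix $\kappa,\sigma>0$ and put
$\kappa_k\coloneqq\kappa+dk/2$. Mixing Gaussian densities by the gamma law
$\gamma(dw)\coloneqq\sigma^\kappa w^{\kappa-1}e^{-\sigma w}dw/\Gamma(\kappa)$
gives a probability density on $(\R^d)^k$,
\begin{equation}\label{mix}
f_k(\bm y)\coloneqq\int_0^\infty\prod_{m=1}^k
\Bigl[\Bigl(\frac w\pi\Bigr)^{\frac d2}e^{-w|y_m|^2}\Bigr]\gamma(dw)
=\frac{\sigma^\kappa\,\Gamma(\kappa_k)}{\pi^{dk/2}\,\Gamma(\kappa)}
\bigl(\sigma+|\bm y|^2\bigr)^{-\kappa_k}.
\end{equation}
For $v\in\R^d$ we write $\bm v\coloneqq(v,\dots,v)\in(\R^d)^k$.

\begin{lemma}\label{stat}
For each $k$, the densities $f_k(\cdot-\bm v)$, $v\in\R^d$, are distinct and
form a statistical model with global chart $v$.
\end{lemma}

\begin{proof}
Take $\mathcal{N}=\emptyset$. Smoothness of $f_k$ gives (C2) and (C3). On this
family $e_{\bm x}^{-1/\kappa_k}=K(\sigma+|\bm x-\bm v|^2)$ with a constant
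$K>0$, so
\[
e_{-\bm x}^{-1/\kappa_k}-e_{\bm x}^{-1/\kappa_k}=4K\langle\bm x,\bm v\rangle .
\]
Each coordinate of $v$ is therefore a smooth function of two evaluations. This
gives distinctness, (C1) and (C4). The functions in (C5) are linear combinations
of first and second partial derivatives of $f_k(\cdot-\bm v)$. These derivatives
are bounded by a constant multiple of $f_k(\cdot-\bm v)$. Each is thus an
integrable derivative of an integrable function, and has integral zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmB}]
\eqref{B1}
First take $\kappa=1/(q-1)-d/2>0$, so that $\kappa_1=1/(q-1)$. Exactly one
$\sigma$ makes the constant factor of $f_1$ in \eqref{mix} equal to
$(q-1)^{-\kappa_1}$. Then $C=(q-1)\sigma$ and $p^v=f_1(\cdot-v)$, so $\M$ is a
statistical model by Lemma~\ref{stat}. With $\lambda\coloneqq(C-1)/(q-1)$,
\begin{equation}\label{lnq}
\ln_qp^v(x)=-|x-v|^2-\lambda=\langle2v,x\rangle-|x|^2-(|v|^2+\lambda).
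\end{equation}
Thus $\M$ is an $(h_q,\mathrm{id})$-exponential family, and it has a
representation with $T(x)=x$. For every global representation, \eqref{rep} and
\eqref{lnq} give
\begin{equation}\label{sum}
\sum_{m=1}^k\bigl(\langle\theta(p^v),T(x_m)\rangle-c(x_m)\bigr)
=-|\bm x-\bm v|^2+k\bigl(\psi(p^v)-\lambda\bigr).
\end{equation}

Now let $\kappa,\sigma>0$ be arbitrary, and define
\begin{equation}\label{iota}
\iota_k(p^v)\coloneqq f_k(\cdot-\bm v).
\end{equation}
Lemma~\ref{stat} gives injectivity and (R1). Integrating out Gaussian factors in
\eqref{mix} gives (R3). For (R2), choose
\[
\alpha_k(r)\coloneqq f_k(0)\,r^{(q-1)\kappa_k},\qquad
b_k\coloneqq\frac1{(q-1)\sigma},\qquad
\psi_k\coloneqq kb_k(\psi-\lambda).
\]
By \eqref{sum} and $\exp_{h_q,\mathrm{id}}(u)=(1+(1-q)u)^{1/(1-q)}$, the
right-hand side in (R2) equals
$f_k(0)(1+|\bm x-\bm v|^2/\sigma)^{-\kappa_k}=f_k(\bm x-\bm v)$. Hence
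\eqref{iota} is a repetition.

\eqref{B2}
Let $(\iota_k)_{k\in\N}$ be any repetition. By (R2) and \eqref{sum},
$\iota_k(p^v)(\bm x)$ depends on $\bm x$ only through $|\bm x-\bm v|$.
Lemma~\ref{radial}, applied to $Y_m=X_m-v$, shows that
$k^{-1}\sum_{m=1}^kX_m\to v$ almost surely. By Lemma~\ref{global} and
\eqref{lnq}, the map $T$ is affine, so
\[
\frac1k\sum_{m=1}^kT(X_m)=T\Bigl(\frac1k\sum_{m=1}^kX_m\Bigr)\to T(v)
\quad\text{almost surely}.
\]
The density $\iota_1(p^v)$ is symmetric about $v$, so
$\int T\,\iota_1(p^v)\,dx=T(v)$ if the integral converges absolutely. For
\eqref{iota}, this happens exactly when $\kappa>1/2$.

It remains to recognize the repetition of~\cite{MT} among those in
\eqref{iota}. Put $\kappa=1/(q-1)+3d/2$, which exceeds $1/2$. The constants in
\cite[Definition~7.6]{MT} satisfy
\[
\frac{a_k}{q-1}=\kappa_k,\qquad
(q-1)\beta_k(I_d)=\frac{\pi}{\Gamma(\kappa_k)^{1/\kappa_k}},\qquad
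1+(q-1)\nu_k=\frac{\Gamma(\kappa)^{1/\kappa}}{\Gamma(\kappa_k)^{1/\kappa_k}} .
\]
The density defined there is therefore
$\Gamma(\kappa_k)(\Gamma(\kappa)^{1/\kappa}+\pi|\bm x-\bm v|^2)^{-\kappa_k}$,
which is \eqref{iota} with $\sigma=\Gamma(\kappa)^{1/\kappa}/\pi$.
\end{proof}

\begin{remark}\label{last}
\begin{enumerate}
\item
The proof gives
\[
C=\biggl[\Bigl(\frac{q-1}\pi\Bigr)^{\frac d2}
\frac{\Gamma(\frac1{q-1})}{\Gamma(\frac1{q-1}-\frac d2)}
\biggr]^{\frac{2(1-q)}{2-d(q-1)}},
\]
in agreement with \cite[Definition~7.5]{MT}. The constant printed in the
statement of \cite[Theorem~1.5]{MT} is its value for $d=1$.

\item\label{nomean}
The choice $\kappa=1/(q-1)-d/2$ and $\sigma=C/(q-1)$ in \eqref{iota} gives a
repetition with $\iota_1(p)=p$, so that each $X_m$ has density $p$ itself. The
convergence in Theorem~\ref{thmB} holds for it even when $(d+1)(q-1)\geq2$, in
which case $p$ has no mean.

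\item
Rotational symmetry also gives the exact error probability. For any repetition,
$k^{-1/2}\sum_{m=1}^k(X_m-v)$ has the law of $X_1-v$, and hence
\[
\mathbb{P}\Bigl(\Bigl|\frac1k\sum_{m=1}^kX_m-v\Bigr|>\varepsilon\Bigr)
=\mathbb{P}\bigl(|X_1-v|>\varepsilon\sqrt k\bigr)
\quad\text{for }\varepsilon>0.
\]
Lemma~\ref{radial} could alternatively be derived from Freedman's theorem that a
rotationally symmetric sequence is a scale mixture of Gaussian sequences
\cite[Theorem~1.31]{Kal}, but that deeper result is not needed.

\item
The mixture \eqref{mix} settles the question in \cite[Remark~7.10(1)]{MT} of
whether the strong law holds for the statistics $x\mapsto x^ix^j$. The family
considered there has a positive definite matrix $S$ as a further parameter. Its
repetition is obtained from the one above by replacing $x_m-v$ with
$B^{-1}(x_m-v)$, where $B\coloneqq(\det S)^{1/(2d)}S^{-1/2}$. By \eqref{mix},
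the sequence can be realized as $X_m=v+(2W)^{-1/2}BG_m$, where $W$ has law
$\gamma$ and is independent of $(G_m)_{m\in\N}$. The classical strong law gives
\[
\frac1k\sum_{m=1}^kX_m^iX_m^j\to v^iv^j+\frac{(B^2)_{ij}}{2W}
\quad\text{almost surely}.
\]
This limit has the same mean as $X_1^iX_1^j$, and it is constant if and only if
$(S^{-1})_{ij}=0$. The strong law therefore holds exactly in that case, and
never for $i=j$. A related phenomenon is the concentration of rescaled
high-dimensional Cauchy distributions to a half line, proved by Esaki, Kazukawa
and Mitsuishi \cite[Theorem~1.4]{EKM}.
\end{enumerate}
\end{remark}

\end{document}
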